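# A short proof of the characterization of the Koczkodaj inconsistency ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csató has shown that six axioms single out the Koczkodaj inconsistency ranking of pairwise comparison matrices of order at least three. We give a simpler proof of this theorem. Uniqueness is obtained by comparing two rankings that satisfy the axioms with each other, so the argument never evaluates the Koczkodaj index and never locates a triad maximizing it. The rankings need only be transitive: completeness follows from the axioms.

*JEL classification number:* C44

*MSC classes:* 90B50, 91B08

## 1 Introduction

Methods such as the Analytic Hierarchy Process (Saaty, 1980) ask a decision-maker to estimate the ratios between the values of some entities. The answers may conflict: the first entity can be rated twice as good as the second, the second twice as good as the third, and yet the first only three times as good as the third. The Koczkodaj index (Koczkodaj, 1993; Duszak and Koczkodaj, 1994) measures the largest discrepancy of this kind among all triples of entities.

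Requirements for such measures have been formulated by Koczkodaj and Szwarc (2014), Brunelli and Fedrizzi (2015), Koczkodaj and Szybowski (2015) and Brunelli (2017); see Pant et al. (2024) for a survey. Csató (2018, Theorem 1) went further, and found six axioms that are met by exactly one ranking, the one induced by the Koczkodaj index. Csató (2019) applied the same technique to matrices of order three and revisited the statement of the theorem. We know of no other proof.

The original proof compares an unknown ranking with the Koczkodaj formula. It replaces each of two matrices by an equivalent submatrix of order three, brings these to a normal form, and derives an inequality between their entries. It then has to go through the remaining submatrices of order three, to show that the two selected ones attain the maxima in the formula.

Our contribution is to make this last stage unnecessary. We take two rankings satisfying the axioms, and let *one ranking select the submatrix of the first matrix and the other ranking select the submatrix of the second*. With this crossed choice, a comparison passes from one ranking to the other by transitivity, whichever submatrices have been selected. The converse implication follows by symmetry.

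The normalization of matrices of order three is taken from Csató (2018), as is the observation that four axioms govern these matrices and the other two govern the extension to larger ones. Comparing two hypothetical solutions is a standard route to uniqueness, and ranking a set by an extreme member is familiar from the theory of indirect utility (Kreps, 1979; Barberà et al., 2004). No result of these works is assumed below.

Sections 2 and 3 recall the definitions and the axioms. Section 4 contains the whole proof. Section 5 checks that none of the axioms can be spared, and Section 6 compares the argument with the earlier one.

## 2 Preliminaries

**Definition 1.** *Pairwise comparison matrix*: A positive square matrix $\mathbf A=[a_{ij}]$ is a *pairwise comparison matrix* if $a_{ij}a_{ji}=1$ for all $i,j$.

We write $\mathcal A$ for the set of these matrices of all orders $n\ge 3$. The Koczkodaj index is not defined for smaller orders.

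**Definition 2.** *Triad*: A *triad* is a pairwise comparison matrix of order three. It is written as $\mathbf T=(t_1;t_2;t_3)$, listing the entries in positions $(1,2)$, $(1,3)$ and $(2,3)$. The *triads of* a matrix $\mathbf A$ of order $n\ge4$ are the submatrices $(a_{ij};a_{ik};a_{jk})$ with distinct $i,j,k$. A matrix of order three is its own only triad.

The last convention is left implicit in Csató (2018). Section 4 remains valid word for word if the reorderings of a matrix of order three also count as its triads, or if only indices $i<j<k$ are admitted.

**Definition 3.** *Inconsistency ranking*: An *inconsistency ranking* is a complete and transitive relation $\succeq$ on $\mathcal A$. A function $I:\mathcal A\to\mathbb R$ *induces* the ranking given by $\mathbf A\succeq\mathbf B\iff I(\mathbf A)\le I(\mathbf B)$.

Thus $\mathbf A\succeq\mathbf B$ says that $\mathbf A$ is no more inconsistent than $\mathbf B$. For any relation $\succeq$, we write $\mathbf A\sim\mathbf B$, and call the two matrices *equivalent*, if $\mathbf A\succeq\mathbf B$ and $\mathbf B\succeq\mathbf A$. Csató (2018) also lists antisymmetry. This has to be read modulo $\sim$, because the axioms make distinct matrices equivalent.

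**Definition 4.** *Koczkodaj inconsistency ranking*: For a triad $\mathbf T$ and a matrix $\mathbf A\in\mathcal A$, put

$$
r(\mathbf T)=\frac{t_2}{t_1t_3},\qquad
\kappa(\mathbf T)=\max\left\{r(\mathbf T),\frac1{r(\mathbf T)}\right\},\qquad
\kappa(\mathbf A)=\max_{\mathbf T\text{ a triad of }\mathbf A}\kappa(\mathbf T).
$$

The *Koczkodaj inconsistency ranking* $\succeq^K$ is the ranking induced by $\kappa$.

Permuting $i,j,k$ either preserves or inverts $1/r=a_{ij}a_{jk}a_{ki}$, so the last maximum may be restricted to $i<j<k$. Hence this is the ranking of Csató (2018, Definition 7). The Koczkodaj index itself equals $1-1/\kappa$.

## 3 Axioms for an inconsistency ranking

The following conditions on a relation $\succeq$ are those of Csató (2018).

**Axiom 1.** *Positive responsiveness* ($PR$): For all $s,t\ge1$, we have $(1;s;1)\succeq(1;t;1)\iff s\le t$.

**Axiom 2.** *Invariance under inversion of preferences* ($IIP$): Every triad $(t_1;t_2;t_3)$ is equivalent to its transpose $(1/t_1;1/t_2;1/t_3)$.

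**Axiom 3.** *Homogeneous treatment of entities* ($HTE$): For all $t_2,t_3>0$, we have $(1;t_2;t_3)\sim(1;t_2/t_3;1)$.

**Axiom 4.** *Scale invariance* ($SI$): For all $t_1,t_2,t_3,k>0$, we have $(t_1;t_2;t_3)\sim(kt_1;k^2t_2;kt_3)$.

**Axiom 5.** *Monotonicity* ($MON$): If $\mathbf T$ is a triad of $\mathbf A\in\mathcal A$, then $\mathbf T\succeq\mathbf A$.

**Axiom 6.** *Reducibility* ($RED$): Every $\mathbf A\in\mathcal A$ is equivalent to at least one of its triads.

$IIP$ originates in Brunelli (2017) and $MON$ in Koczkodaj and Szybowski (2015), while $PR$ is modelled on an axiom of Brunelli and Fedrizzi (2015). Motivation for all six can be found in Csató (2018, Section 3).

## 4 Characterization of the Koczkodaj inconsistency ranking

**Theorem 1.** *Exactly one transitive relation on $\mathcal A$ satisfies $PR$, $IIP$, $HTE$, $SI$, $MON$ and $RED$, namely $\succeq^K$. In particular, $\succeq^K$ is the only inconsistency ranking with these properties.*

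*Proof.* The ranking $\succeq^K$ satisfies $PR$ because $\kappa(1;t;1)=t$ for $t\ge1$. It satisfies $HTE$, $SI$ and $IIP$ because their transformations preserve or invert $r$. It satisfies $MON$ and $RED$ because a maximum bounds all of its terms and equals one of them.

For uniqueness, let $\succeq$ and $\succeq'$ be transitive relations satisfying the axioms.

In any triad, $SI$ with $k=1/t_1$ turns the first entry into $1$, then $HTE$ turns the third entry into $1$, and then $IIP$ inverts the middle entry if it is below $1$. The result is equivalent to the initial triad under both relations, and $PR$ prescribes how any two such results compare. So $\succeq$ and $\succeq'$ agree on triads.

Now let $\mathbf A\succeq\mathbf B$. By $RED$, choose a triad $\mathbf S$ of $\mathbf A$ with $\mathbf A\sim'\mathbf S$, and a triad $\mathbf T$ of $\mathbf B$ with $\mathbf B\sim\mathbf T$. Then

$$
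\mathbf S\succeq\mathbf A\succeq\mathbf B\sim\mathbf T,
\qquad\text{and hence}\qquad
\mathbf A\sim'\mathbf S\succeq'\mathbf T\succeq'\mathbf B. \tag{1}
$$

Here $\mathbf S\succeq\mathbf A$ and $\mathbf T\succeq'\mathbf B$ hold by $MON$, and $\mathbf S\succeq\mathbf T$ gives $\mathbf S\succeq'\mathbf T$ by the agreement on triads. Thus $\mathbf A\succeq\mathbf B$ implies $\mathbf A\succeq'\mathbf B$. By symmetry, the two relations are equal. $\square$

**Remark 1.** Csató (2019, Remark 2) states that the six axioms yield only the implication $\mathbf A\succeq^K\mathbf B\Rightarrow\mathbf A\succeq\mathbf B$, and recovers uniqueness from a strict form of $PR$. This reservation applies if $PR$ is read as the one-way condition $s\le t\Rightarrow(1;s;1)\succeq(1;t;1)$. For the equivalence in Axiom 1, which is the form given in arXiv:1610.07388, Theorem 1 shows that no revision is needed.

The one-way version follows from the same proof. Let $\succeq$ be $\succeq^K$, and let $\succeq'$ be a transitive relation satisfying the one-way condition and the other five axioms. The normalization gives $\mathbf S\succeq\mathbf T\Rightarrow\mathbf S\succeq'\mathbf T$ for triads, and (1) uses only this direction.

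## 5 Independence of the axioms

Csató (2018, Section 5) also addresses the independence of the axioms. It plays no part in Theorem 1, but it shows that a proof cannot be shortened by ignoring an axiom, so we include a brief verification. Several of the examples are taken or adapted from Csató (2018, 2019).

**Lemma 1.** *With triads as in Definition 2, each of the six axioms is violated by an inconsistency ranking that satisfies the other five.*

*Proof.* Any real function $f$ on triads extends to $\mathcal A$ by taking its maximum over the triads of a matrix, and the induced ranking satisfies $MON$ and $RED$. Consider the following choices.

| Axiom violated | $f(\mathbf T)$ | Triads showing the violation |
|---|---|---|
| $PR$ | $0$ | $(1;2;1)$ and $(1;1;1)$ |
| $IIP$ | $r(\mathbf T)$ | $(1;2;1)$ and $(1;1/2;1)$ |
| $HTE$ | $\kappa(\mathbf T)$ if $t_1=t_3$, otherwise $0$ | $(1;2;2)$ and $(1;1;1)$ |
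| $SI$ | $\kappa(\mathbf T)$ if $t_1=1$, otherwise $0$ | $(2;4;2)$ and $(1;1;1)$ |

The last three functions equal $t$ at $(1;t;1)$ for $t\ge1$, which gives $PR$. The required invariances are trivial in the first row. In the other rows, they hold because $HTE$ and $SI$ preserve $r$; $IIP$ and $SI$ preserve $\kappa$ and whether $t_1=t_3$; and $IIP$ and $HTE$ preserve $\kappa$ and whether $t_1=1$.

For the remaining axioms, let $I_1(\mathbf A)$ be the minimum of $\kappa$ over the triads of $\mathbf A$, and let $I_2(\mathbf A)=\kappa(\mathbf A)+n$, where $n$ is the order of $\mathbf A$. Both functions rank triads as $\kappa$ does, so Axioms 1–4 hold. Moreover, $I_1$ gives $RED$ and $I_2$ gives $MON$. Let $\mathbf C$ have order four, with $c_{13}=2$ and all other entries above the diagonal equal to $1$. Then $I_1(\mathbf C)=1$, whereas its triad $(1;2;1)$ has value $2$, so $MON$ fails for $I_1$. Also $I_2(\mathbf C)=6$, whereas its triads have values at most $5$, so $RED$ fails for $I_2$. $\square$

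## 6 Discussion

The proof of Csató (2018) is already elementary, and its normalization of triads has been kept. The simplification concerns the passage from triads to arbitrary matrices, which now consists of line (1). Three tasks disappear.

1. The triads supplied by $RED$ need not be identified as maximizers of $\kappa$. The original proof does this by comparing them with every other triad of the two matrices. Line (1) involves one triad of each matrix and no others.
2. No comparison of two matrices has to be translated into an inequality between their entries and back. The Koczkodaj formula is used only to check that a solution exists.
3. The two implications need no separate treatment. The original proof spells out $\mathbf A\succeq\mathbf B\Rightarrow\mathbf A\succeq^K\mathbf B$, which by itself would still allow $\succeq$ to break ties of $\succeq^K$. Here the two relations satisfy the same hypotheses, so one implication suffices.

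Finally, line (1) uses neither completeness nor any property of the entries. It therefore shows that any relation on triads has at most one transitive extension to $\mathcal A$ satisfying $MON$ and $RED$. The same line can serve in other characterizations that keep these two axioms and replace the first four.

## References

Barberà, S., Bossert, W., and Pattanaik, P. K. (2004). Ranking sets of objects. In *Handbook of Utility Theory*, volume 2. Kluwer/Springer.

Brunelli, M. (2017). Studying a set of properties of inconsistency indices for pairwise comparisons. *Annals of Operations Research*, 248(1):143–161.

Brunelli, M. and Fedrizzi, M. (2015). Axiomatic properties of inconsistency indices for pairwise comparisons. *Journal of the Operational Research Society*, 66(1):1–15.

Csató, L. (2018). Characterization of an inconsistency ranking for pairwise comparison matrices. *Annals of Operations Research*, 261(1–2):155–165. arXiv:1610.07388.

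Csató, L. (2019). Axiomatizations of inconsistency indices for triads. *Annals of Operations Research*, 280(1–2):99–110. arXiv:1801.03355.

Duszak, Z. and Koczkodaj, W. W. (1994). Generalization of a new definition of consistency for pairwise comparisons. *Information Processing Letters*, 52(5):273–276.

Koczkodaj, W. W. (1993). A new definition of consistency of pairwise comparisons. *Mathematical and Computer Modelling*, 18(7):79–84.

Koczkodaj, W. W. and Szwarc, R. (2014). On axiomatization of inconsistency indicators for pairwise comparisons. *Fundamenta Informaticae*, 132(4):485–500.

Koczkodaj, W. W. and Szybowski, J. (2015). Axiomatization of inconsistency indicators for pairwise comparisons matrices revisited. arXiv:1509.03781v1.

Kreps, D. M. (1979). A representation theorem for "preference for flexibility". *Econometrica*, 47(3):565–577.

Pant, S., Kumar, A., and Mazurek, J. (2024). An overview and comparison of axiomatization structures regarding inconsistency indices' properties in pairwise comparisons methods. arXiv:2408.13297.

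Saaty, T. L. (1980). *The Analytic Hierarchy Process: Planning, Priority Setting, Resource Allocation*. McGraw-Hill, New York.
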